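# Look-Ahead Momentum as Optimal Variance Reduction Without Tables or Repeated Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods for finite sums either store a table of past gradients or differentiate each sample twice. Momentum does neither, and it has been conjectured to offer similar speed nonetheless. We prove that a modified momentum method does so once the objective has a Lipschitz Hessian. The method takes its gradient a fixed distance ahead, weights it in proportion to the last step length, and is refreshed by a periodic pass over the data. It stores two vectors, differentiates each sample once, and converges linearly with a constant step size under the Polyak–Łojasiewicz condition. For $n$ data points, the factor $n$ in the leading term of gradient descent drops to $n^{3/4}$. With a third vector, it drops to $n^{(p+1)/(2p)}$ for a Lipschitz $p$th derivative, and to $\sqrt n$ up to logarithms for uniformly analytic objectives. We prove a matching lower bound for every $p\ge2$. It covers arbitrary algorithms that use one gradient per random sample, even those with memory for order $n^{1-1/p}$ vectors.

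## 1 Introduction

Stochastic gradient descent with momentum (SGD+M) keeps one vector besides the iterate and computes one gradient per sample. Variance reduction methods converge much faster on finite sums, but they give up one of these two properties. SAG and SAGA (Schmidt et al., 2017; Defazio et al., 2014) store a gradient for every data point. SVRG, SARAH and their descendants (Johnson & Zhang, 2013; Nguyen et al., 2017) evaluate each sample at two points. The second evaluation also requires any dropout or data augmentation to be replayed exactly (Defazio & Bottou, 2019).

The paper *Momentum as Variance-Reduced Stochastic Gradient* (Anonymous, n.d.) argues that momentum is a third way to reduce variance. It shows that the momentum approaches the true gradient if the iterates converge and move slowly enough. Its authors suggest that momentum, with cyclical step sizes, should therefore have local rates like those of SAG and SVRG. They obtain no rate, which leaves the question:

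> *Can momentum reach the rates of variance reduction with neither a table nor a second gradient, and what is the best rate possible under these restrictions?*

Our starting point is the ratio between the step length and the momentum weight $\alpha_t$. Anonymous (n.d.) require this ratio to vanish. We instead hold it at a constant $r$, and evaluate the gradient at distance $r$ along the last step, as in implicit gradient transport (Arnold et al., 2019). The noise that enters the momentum is then proportional to the step length. This is the property that SARAH obtains from its second gradient. The price is a bias, which higher-order smoothness controls.

The table gives the number of gradients needed to halve the optimality gap under the Polyak–Łojasiewicz (PL) condition with constant $\mu$ and condition number $\kappa$. The last two rows also assume gradient variance at most $\sigma^2$ and a higher-order smoothness constant $M$.

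| Method | Gradients per sample | Vectors stored | Cost |
|---|---|---|---|
| Gradient descent | 1 | $O(1)$ | $n\kappa$ |
| SAGA (Reddi et al., 2016) | 1 | $n$ | $n+n^{2/3}\kappa$ |
| PAGE (Li et al., 2021) | 2 | $O(1)$ | $n+\sqrt n\,\kappa$ |
| This work, Lipschitz Hessian | 1 | 2 | $n+\kappa+n^{3/4}\sqrt{\sigma M}/\mu$ |
| This work, Lipschitz $p$th derivative | 1 | 3 | $n+\kappa+n^{\frac{p+1}{2p}}\sigma^{1-\frac1p}M^{\frac1p}/\mu$ |

The larger part of our analysis shows that the new term is optimal in all of $n,\sigma,M,\mu$. The lower bound counts memory in bits and places no restriction on the form of the updates.

Section 2 gives the setting and the algorithm, and Section 3 states the results. Earlier work, examples and limitations follow in Sections 4 to 6. All proofs are in Appendix A.

## 2 Preliminaries

We study

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad F^*:=\inf F>-\infty,\qquad F(x^0)-F^*\le\Delta. \tag{1}$$

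Norms are Euclidean or the induced operator norms. With independent uniform indices $i_t$, SGD+M is

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{i_t}(x^t),\qquad x^{t+1}=x^t-\eta_tm^{t+1}. \tag{2}$$

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$.*

**Assumption 3.** *For an integer $p\ge2$, the derivative $\nabla^pF$ is $p!\,M$-Lipschitz.*

For linear rates we also use the PL condition, which does not require convexity:

$$\|\nabla F(x)\|^2\ge2\mu\,(F(x)-F^*)\quad\text{for all }x,\qquad\kappa:=L/\mu. \tag{3}$$

**The algorithm.** Fix $\eta,r>0$. Every iteration ends with $x^{t+1}=x^t-\eta m^{t+1}$.

When $n$ divides $t$, we make a *sweep* and set $m^{t+1}=\nabla F(x^t)$. A sweep is one epoch of (2) over all the data, with step size zero and weights $1,\frac12,\dots,\frac1n$. The step size is thus cyclical.

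At all other iterations, put

$$\alpha_t=\min\Big\{1,\frac{\|x^t-x^{t-1}\|}{r}\Big\},\qquad\delta^t=\frac{x^t-x^{t-1}}{\alpha_t},$$

and leave the momentum unchanged if $\alpha_t=0$. For $p=2$ the update is

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{i_t}(x^{t-1}+\delta^t). \tag{4}$$

Since $x^{t-1}=x^t+\eta m^t$, only $x^t$ and $m^t$ are stored.

For general $p$, take the nodes $\zeta_k=\frac12\big(1-\cos\frac{k\pi}{p-1}\big)$ for $0\le k<p$, with Lagrange basis polynomials $\ell_k$. Define

$$\mathcal L_\alpha\phi:=\phi(0)+\frac{\phi(\alpha)-\phi(0)}{\alpha},\qquad\omega_k(\alpha):=\mathcal L_\alpha\ell_k,\qquad W:=\sup_{0<\alpha\le1}\sum_k|\omega_k(\alpha)|.$$

With $p$ independent uniform indices, each used once, the update is

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\sum_{k=0}^{p-1}\omega_k(\alpha_t)\nabla f_{i_{t,k}}(x^{t-1}+\zeta_k\delta^t). \tag{5}$$

A third vector accumulates the sum. For $p=2$, (5) reduces to (4) and $W=1$. In general $1\le W\le2p^3$ (Lemma 1). The first $t$ iterations cost at most $n+(p+1)t$ gradients.

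The lower bound concerns the following algorithms.

**Definition 1.** *A method with memory $s$ keeps at most $sd$ bits between rounds. It has free access to the round number and to a read-only random seed. In each round it does one of the following.*

- *At cost $1$, it receives a fresh uniform index $i$, then chooses $x$ and sees $\nabla f_i(x)$.*
- *At cost $n$, it chooses $x$ and sees $\nabla F(x)$.*
- *It stops and outputs a point $\hat x$.*

*All choices and state updates are arbitrary measurable maps. An unrestricted method has unlimited memory and may choose $i$. A method has budget $T$ if its cost is at most $T$ for every sequence of answers.*

## 3 Analysis

We first recall the earlier result, for comparison only.

**Proposition 1** (Anonymous, n.d., Theorem 1). *Let Assumption 1 hold, with gradient variance bounded on the stationary set. Suppose the iterates of (2) converge almost surely to a stationary point, $\sum_t\alpha_t=\infty$, $\alpha_t\to0$, and $\|x^{t+1}-x^t\|/\alpha_t\to0$ almost surely. Then $\mathbb E\|m^{t+1}-\nabla F(x^t)\|^2\to0$.*

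For (5) we obtain explicit rates with no hypothesis on the iterates. Define

$$\lambda(r):=\max\Big\{\frac{\sigma}{r\sqrt n},\,Mr^{p-1}\Big\},\qquad\lambda_p:=M^{1/p}\Big(\frac\sigma{\sqrt n}\Big)^{1-1/p}.$$

For $\sigma,M>0$, the minimum of $\lambda(r)$ is $\lambda_p$, attained at $r^p=\sigma/(M\sqrt n)$.

**Theorem 1.** *Let Assumptions 1 to 3 hold, and run (5) with any $r>0$ and*

$$\eta\le\min\Big\{\frac1{2L},\ \frac1{45Wn\lambda(r)}\Big\}. \tag{6}$$

*Then*

$$\sum_{t\ge0}\mathbb E\Big[\|\nabla F(x^t)\|^2+\|m^{t+1}-\nabla F(x^t)\|^2\Big]\le\frac{2\Delta}\eta.$$

*If (3) also holds, then with $\gamma:=\min\{\eta\mu,1/(2n)\}$,*

$$\mathbb E\Big[F(x^t)-F^*+\eta n\|m^{t+1}-\nabla F(x^t)\|^2\Big]\le(1-\gamma)^t\Delta.$$

*Proof sketch.* Per unit of step length, an update adds noise of order $\sigma/r$ and bias of order $Mr^{p-1}$ to the momentum. Over a cycle these accumulate by factors $\sqrt n$ and $n$, respectively. Under (6), the decrease of $F$ pays for both. □

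Take the best $r$ and the largest $\eta$ allowed. For fixed $p$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F\|^2\le\epsilon^2$ after

$$O\big(n+(L+n\lambda_p)\Delta/\epsilon^2\big) \tag{7}$$

gradients. Under (3), the last iterate has expected gap at most $\epsilon\le\Delta/2$ after

$$O\big((n+\kappa+n\lambda_p/\mu)\log(\Delta/\epsilon)\big) \tag{8}$$

gradients. The hidden constants are $O(p^4)$.

Anonymous (n.d.) bound the variance only at stationary points and ask for local rates. Theorem 1 has a version for that setting.

**Corollary 1.** *Let Assumption 1 hold, with $\nabla F(x^*)=0$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\sigma_*^2$. Suppose that on the ball of radius $2r$ about $x^*$, $F$ is $\mu$-strongly convex and satisfies Assumption 3. Choose $\eta$ by (6) with $\sigma=\sigma_*+2Lr$. Then there is $v>0$ with the following property. If $\|x^0-x^*\|\le r/2$ and $\Delta=F(x^0)-F(x^*)$, there is an event $\mathcal E$ of probability at least $1-\Delta/v$ such that*

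$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(F(x^t)-F(x^*))\big]\le(1-\gamma)^t\Delta\quad\text{for all }t.$$

We now show that the term $n\lambda_p/\mu$ is unavoidable.

**Theorem 2.** *For every $p\ge2$ there are $c_p,C>0$ such that the following holds. Let $n\ge2$, $1\le s\le n$, $L\ge\mu>0$, $\sigma,M>0$ and $d\ge C(n+\kappa)\log(n\kappa)$. There is a value $\Delta$, within absolute constant factors of $\sigma^2/(n\mu)$, such that for every method with memory $s$ and budget*

$$T\le c_p\Big(n+\frac n\mu\min\Big\{\lambda_p,\frac L{\sqrt s}\Big\}\Big),$$

*some problem satisfying Assumptions 1 to 3 and (3) has*

$$F(0)-F^*\le\Delta,\qquad\mathbb EF(\hat x)-F^*>\Delta/2.$$

*For $s=n$, the statement also holds for unrestricted methods.*

*Proof sketch.* The objective is a chain of locks that must be opened in order. Opening a lock requires a constant correlation with a hidden vector of dimension at least $d/2$. Each component carries a noisy copy of this vector, covered by a large linear term of its own. A single gradient is of little use unless that linear term is remembered. A symmetrization argument shows that memory $s$ uncovers too few copies in $o(n)$ draws. Each lock therefore costs $\Omega(n)$, and the assumptions leave room for order $\min\{\lambda_p,L/\sqrt s\}/\mu$ locks. □

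**Corollary 2.** *In the setting of Theorem 2, let $L\le n\lambda_p$ and $C_p\log(nd\kappa)\le s\le\min\{n,(L/\lambda_p)^2\}$, for a sufficiently large $C_p$. The least budget with which a method with memory $s$ reduces the gap from $\Delta$ to $\Delta/2$ in expectation is*

$$\Theta_p\Big(n+n^{\frac{p+1}{2p}}\,\frac{\sigma^{1-1/p}M^{1/p}}{\mu}\Big).$$

*It is attained by (5) in finite precision. If $\sqrt n\lambda_p\le L\le n\lambda_p$, the same cost is optimal among unrestricted methods.*

**Remark 1.**

1. *The dependence on $n$ is additive.* With $\nu:=\sigma^2(M/\mu^p)^{2/(p-1)}$, we have $n\lambda_p/\mu=n^{\frac{p+1}{2p}}\nu^{\frac{p-1}{2p}}\le n+\nu$. For $n\ge\nu$, (8) is the classical rate $O((n+\kappa)\log(\Delta/\epsilon))$ of SAG and SVRG.

2. *Analytic objectives give $\sqrt n$.* Suppose Assumption 3 holds for every $p$ with $M=G/R_0^p$. Any $p\ge\log(G\sqrt n/\sigma)$ gives $n\lambda_p\le e\sqrt n\,\sigma/R_0$. Up to logarithms, (7) and (8) then depend on $n$ as SPIDER (Fang et al., 2018) and PAGE do.

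3. *A moderate table does not help.* For fixed $L,\sigma,M$, the threshold $(L/\lambda_p)^2$ grows as $n^{1-1/p}$. With a Lipschitz Hessian, two vectors are therefore as good in the worst case as order $\sqrt n\,d$ bits.

4. *Assumption 3 cannot be dropped.* For large $M$ and bounded $s$, Theorem 2 gives $\Omega(n\kappa)$, the cost of gradient descent.

## 4 Related Works

**Transported momentum.** The extrapolated query in (4) is the implicit gradient transport of Arnold et al. (2019). Cutkosky & Mehta (2020) used it to obtain $O(\epsilon^{-7/2})$ samples for nonconvex problems with a Lipschitz Hessian. He (2024) combined several extrapolations to exploit a Lipschitz $p$th derivative, and (5) follows that idea. These rates are sublinear and concern the online problem. What we add is a momentum weight proportional to the step length, which makes the injected noise vanish at the speed of the iterates.

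**Recursive estimators.** The periodic sweep and the shape of our Lyapunov argument come from SARAH and PAGE. Those methods and STORM (Cutkosky & Orabona, 2019) update the estimator with a same-sample gradient difference. Other methods use Hessian-vector products (Arjevani et al., 2020; Chayti & Jaggi, 2026). To our knowledge, (8) is the first linear rate for general losses that is additive in $n$ and uses none of these devices and no table. Some use of the finite-sum structure is necessary: Arjevani (2017) showed that high accuracy costs $\Omega(n^2)$ with anonymous independent samples alone.

**Lower bounds.** Hidden chains and bounded reparametrizations are due to Carmon et al. (2020) and Arjevani et al. (2023). Yue et al. (2023) proved a chain lower bound for PL functions. The closest result is by Peng et al. (2026), who prove tight bounds for individually smooth nonconvex and PL finite sums with unrestricted access. Our construction shares their idea of spreading a weak signal over all components. Memory lower bounds such as that of Marsden et al. (2022) concern a single nonsmooth convex function. Our proof also adapts ghost-sample symmetrization, the averaging argument behind Han's entropy inequality, and fingerprinting arguments (Dwork et al., 2015).

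## 5 Examples

**Nonconvex classification.** Let $f_i(x)=S(\langle a_i,x\rangle)$, where $S(t)=1/(1+e^t)$ and $\|a_i\|\le1$. On the strip $|\mathrm{Im}\,t|\le\pi/2$ we have $|S|\le1$. Cauchy's estimate then shows that we may take $L=\sigma=M=\Delta=1$ for every $p$. By (7), two vectors suffice for cost $O(n+n^{3/4}\epsilon^{-2})$. Three vectors suffice for $\tilde O(n+\sqrt n\,\epsilon^{-2})$.

**Augmentation and dropout.** The proof of Theorem 1 uses smoothness only of $F$, and never compares two gradients of one sample. Suppose every evaluation is unbiased and carries fresh randomness that cannot be replayed. Let the total variance be at most $\sigma^2$ and the variance within each data point at most $\varsigma^2$. A sweep then has mean squared error at most $\varsigma^2/n$, which adds at most $55\eta\varsigma^2$ per cycle to the expected Lyapunov function in (10). For $T$ a multiple of $n$, summing gives

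$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{110\,\varsigma^2}n.$$

The variance between data points does not appear in the last term. That term can be lowered by listing each data point several times.

## 6 Discussions

Momentum can serve as a variance reduction method with a linear rate, and the order of smoothness determines how well any method with comparable resources can do.

The results have several limits. The algorithm modifies (2) and makes periodic sweeps, so we claim no linear rate for unmodified SGD+M. The best $r$ depends on $\sigma$ and $M$. The lower bound concerns gradient oracles in high dimension and a single halving of the gap, so it does not show that the logarithm in (8) is needed. Its instances are nonconvex, and the optimal rate for convex objectives is not determined here. We have not run experiments.

## References

Anonymous. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

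Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. *NeurIPS*, 2017.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

E. M. Chayti and M. Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

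A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

A. Defazio and L. Bottou. On the ineffectiveness of variance reduced optimization for deep learning. *NeurIPS*, 2019.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

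Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

S. Reddi, S. Sra, B. Póczos, and A. Smola. Fast incremental method for nonconvex optimization. arXiv:1603.06159, 2016.

M. Schmidt, N. Le Roux, and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 2017.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

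P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

## A Proofs

### A.1 The upper bound

Write $e^t:=m^{t+1}-\nabla F(x^t)$. Let $\mathbb E_t$ condition on the history through $m^{t+1}$, which determines $x^{t+1}$ and $\alpha_{t+1}$.

**Lemma 1.** *We have $1\le W\le2p^3$. If $n$ does not divide $t$, then*

$$\mathbb E_{t-1}\|e^t\|^2\le\Big(1+\frac1n\Big)\|e^{t-1}\|^2+9W^2n\lambda(r)^2\|x^t-x^{t-1}\|^2. \tag{9}$$

*Proof.* Every polynomial $Q$ of degree less than $p$ satisfies $\sum_k\omega_k(\alpha)Q(\zeta_k)=\mathcal L_\alpha Q$. Taking $Q=1$ gives $W\ge1$.

Now take $Q(\zeta_k)=\operatorname{sign}\omega_k(\alpha)$. The Lebesgue constant of these Chebyshev nodes is at most $1+\frac2\pi\log p\le p$ (Trefethen, 2013, Theorem 15.2), so $|Q|\le p$ on $[0,1]$. Markov's polynomial inequality gives $|Q'|\le2(p-1)^2p$ there. Hence $\mathcal L_\alpha Q\le2p^3$.

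For (9), the case $\alpha:=\alpha_t=0$ is trivial. Otherwise put $\phi(\zeta)=\nabla F(x^{t-1}+\zeta\delta^t)$, so that $\phi(\alpha)=\nabla F(x^t)$. If $g$ denotes the sum in (5), then

$$e^t=(1-\alpha)e^{t-1}+\alpha\,(g-\mathcal L_\alpha\phi).$$

The conditional variance of $g$ is at most $W^2\sigma^2$. The conditional mean of $g-\mathcal L_\alpha\phi$ is $b=\sum_k\omega_k\phi(\zeta_k)-\mathcal L_\alpha\phi$.

If $\alpha=1$, then $b=0$ because $1$ is a node. If $\alpha<1$, then $\|\delta^t\|=r$. By Taylor's theorem, $\phi$ is a polynomial of degree less than $p$ plus a remainder of norm at most $Mr^p\zeta^p$. The polynomial contributes nothing to $b$, so $\|b\|\le(W+1)Mr^p\le2WMr^p$. Young's inequality gives

$$\mathbb E_{t-1}\|e^t\|^2\le(1+\tfrac1n)\|e^{t-1}\|^2+\alpha^2W^2\big(4(n+1)M^2r^{2p}+\sigma^2\big).$$

Since $\alpha\le\|x^t-x^{t-1}\|/r$, this implies (9). □

*Proof of Theorem 1.* Smoothness of $F$ and $\eta\le1/(2L)$ give

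$$F(x^{t+1})\le F(x^t)-\frac\eta2\|\nabla F(x^t)\|^2+\frac\eta2\|e^t\|^2-\frac1{4\eta}\|x^{t+1}-x^t\|^2.$$

Define

$$c_t=\eta n(1+4/n)^{n-(t\bmod n)}\in[\eta n,55\eta n],\qquad V_t=F(x^t)-F^*+c_t\|e^t\|^2.$$

We claim that

$$\mathbb E_tV_{t+1}\le V_t-\frac\eta2\|\nabla F(x^t)\|^2-\frac{c_t}{2n}\|e^t\|^2. \tag{10}$$

If $n$ divides $t+1$, this follows from $e^{t+1}=0$ and $\eta/2\le(1-\frac1{2n})c_t$. Otherwise apply (9). The step-length terms have a nonpositive sum, because (6) gives $55\eta n\cdot9W^2n\lambda(r)^2\le1/(4\eta)$. The coefficient of $\|e^t\|^2$ is

$$c_{t+1}\Big(1+\frac1n\Big)+\frac\eta2\le c_{t+1}\Big(1+\frac3{2n}\Big)\le\Big(1-\frac1{2n}\Big)c_t.$$

This proves (10). Summing it, with $V_0\le\Delta$ and $c_t\ge\eta n$, gives the first assertion. Under (3) it yields $\mathbb E_tV_{t+1}\le(1-\gamma)V_t$, which gives the second. □

*Proof of Corollary 1.* On the ball, Assumption 2 holds with the stated $\sigma$, and (3) holds with $F(x^*)$ in place of $F^*$. Define $V_t$ accordingly.

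Suppose $\|x^t-x^*\|\le r/2$ and $V_t\le v$. Then

$$\|x^t-x^*\|\le\sqrt{2v/\mu},\qquad\|x^{t+1}-x^t\|\le\eta\big(L\sqrt{2v/\mu}+\sqrt{v/(\eta n)}\big).$$

Choose $v$ so that both bounds are at most $r/4$. Then $\|x^{t+1}-x^*\|\le r/2$ and the next query segment lies in the ball, so (10) applies.

Let $\tau$ be the first time that $V_t>v$. The process $V_{t\wedge\tau}$ is a nonnegative supermartingale, so $\mathbb P(\tau<\infty)\le\Delta/v$. Induction gives $\mathbb E[\mathbf 1_{\tau>t}V_t]\le(1-\gamma)^t\Delta$. Take $\mathcal E=\{\tau=\infty\}$. □

### A.2 The hard instance

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. A subscript $m$ or $p$ indicates dependence on that order.

Write $x=(y_0,y_1,\dots,y_N)\in\mathbb R^D\times(\mathbb R^{d_0})^N$, and put $q=s/1000$ and $\beta=n/1000$. For $i\le n$ and $j\le N$, draw independently

$$u_j\sim\mathcal N(0,I_D/D),\qquad w_{i,j}\sim\mathcal N(0,qI_D/D),\qquad z_i\sim\mathcal N(0,\beta I_D/D),$$

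and keys $k_j$ uniform on $\{\pm d_0^{-1/2}\}^{d_0}$. Let $v_{i,j}=u_j+w_{i,j}$. A bar denotes an average over $i$.

Call the instance *good* if the squared norms of all $u_j,w_{i,j},z_i,\bar w_j,\bar z$ are within 10% of their means. By chi-squared concentration, this has probability at least $0.99$ when $D\ge C\log(nN)$. A good instance has $\|\bar z\|,\|\bar w_j\|\le0.05$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For absolute constants $A,R$ chosen below, let

$$\rho(y)=\chi\Big(2-\frac{\|y\|^2}{R^2}\Big)y,\qquad\Lambda(a)=A\int_{-\infty}^a\chi(t-1)\,dt,$$

$$\Gamma(b)=\chi(4b-1),\qquad h(a)=15(2+\arctan a).$$

The map $\rho$ is the identity for $\|y\|\le R$ and satisfies $\|\rho(y)\|\le\min\{\|y\|,2R\}$. Its Jacobian $J_\rho$ is bounded independently of $R$. All its derivatives have dimension-free bounds. Set

$$a_j=\langle k_j,\rho(y_j)\rangle,\qquad b_j=\langle u_j,\rho(y_0)\rangle,\qquad\varphi_j=\tfrac\pi2\chi(a_j-2),$$

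$$P_j=\prod_{l<j}\sin^2\varphi_l,\qquad\theta_j=P_j\cos^2\varphi_j,\qquad B_{i,j}=\langle v_{i,j},\rho(y_0)\rangle+\Gamma(b_j)h(a_j),$$

and define

$$f_i(x)=\frac12\|x\|^2-\langle z_i,y_0\rangle-\sum_{j=1}^N\Lambda(a_j)-\sum_{j=1}^N\theta_jB_{i,j}. \tag{11}$$

The weights $\theta_j\ge0$ sum to at most one and select the first closed lock. That lock pulls $y_0$ toward $u_j$. Once $b_j$ is large, it pulls $y_j$ toward $k_j$. The term $\Lambda$ then holds $y_j$ in place, and $y_0$ is free for the next lock.

**Lemma 2.** *For a good instance and $m\ge2$, we have $\|\nabla^mF\|\le C_m$ and $\|\nabla^mf_i\|\le C_m\sqrt s$. Moreover, $\|\nabla f_i-\nabla F\|\le C\sqrt n$.*

*Proof.* By polarization, it suffices to differentiate along a line $x+to$ with $\sum_j\|o_j\|^2=1$. The $m$th derivatives of $\varphi_j$ and $\Lambda(a_j)$ are at most $C_m\|o_j\|^m$. This bounds the derivatives of $\sum_j\Lambda(a_j)$ for $m\ge2$.

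Let $\Psi(t)=\bigotimes_j(\cos\varphi_j(t),\sin\varphi_j(t))$. Near $t=t'=0$,

$$\langle\Psi(t),\Psi(t')\rangle=\exp\sum_j\log\cos\big(\varphi_j(t)-\varphi_j(t')\big).$$

At the origin, the exponent and its first derivatives vanish. Its derivatives of order $m\ge2$ are at most $C_m\sum_j\|o_j\|^m\le C_m$. Differentiating $m$ times in each variable gives $\|\Psi^{(m)}(0)\|\le C_m$.

We have $\theta_j=\|\Pi_j\Psi\|^2$ for mutually orthogonal coordinate projections $\Pi_j$. Leibniz's rule and Cauchy–Schwarz therefore give $\sum_j|\theta_j^{(m)}|\le C_m$.

Each $B_{i,j}$ and its derivatives up to order $m$ are bounded by $C_m\sqrt s$, and those of $\bar B_j$ by $C_m$. Another use of Leibniz's rule bounds the derivatives of the last sum in (11). Together with $\|z_i\|\le\sqrt n$, this proves all three claims. □

**Lemma 3.** *There are absolute constants $A,R,E_0>0$ such that every good instance has the following properties.*

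1. *$F(0)=0$ and $-NE_0-1\le F^*\le-NE_0$.*
2. *$F$ satisfies (3) with constant $1/(CN)$.*
3. *If at most $J$ of the $a_j(x)$ exceed $1$, then $F(x)\ge-JE_0-C$.*

*Proof.* We first locate the points with $\|\nabla F(x)\|\le0.1$. The partial gradients are

$$\nabla_{y_0}F=y_0-\bar z-J_\rho(y_0)^\top\sum_j\theta_j\big(\bar v_j+\Gamma'(b_j)h(a_j)u_j\big),$$

$$\nabla_{y_j}F=y_j-G_jJ_\rho(y_j)^\top k_j,\qquad G_j=\Lambda'(a_j)+\theta_j\Gamma(b_j)h'(a_j)+\sum_l\bar B_l\frac{\partial\theta_l}{\partial a_j}.$$

At such a point, the first formula bounds $\|y_0\|$, and hence every $|\bar B_l|$, independently of $A$ and $R$. Since $\sum_l|\partial\theta_l/\partial a_j|\le C$, the last sum in $G_j$ is bounded in absolute value by a constant $C'$ independent of $A$ and $R$.

Set $A=C'+7$. The second formula now bounds $\|y_j\|$ independently of $R$. Choose $R$ larger than these bounds on $\|y_0\|$ and $\|y_j\|$. Then $\rho$ is the identity near every block of $x$, and $|a_j-G_j|\le0.1$.

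If $a_j\in[2,3]$, then $G_j\ge7$, a contradiction. Hence every $\theta_l$ is constant near $x$. Suppose some $a_j<2$, and take the first such $j$. Then $\theta_j=1$, and

$$b_j\ge\|u_j\|^2-\|u_j\|\big(\|\bar z\|+\|\bar w_j\|+0.1\big)>\tfrac12.$$

Thus $\Gamma(b_j)=1$ and $G_j\ge h'(a_j)>0$. It follows that $|a_j|\le2$, so $h'(a_j)\ge3$ and $a_j\ge2.9$. This is again a contradiction.

Therefore all $a_j>3$, and in a neighborhood of $x$,

$$F=\tfrac12\|\cdot-x^*\|^2-\tfrac12\|\bar z\|^2-NE_0,$$

where $x^*=(\bar z,Ak_1,\dots,Ak_N)$ and $E_0=\Lambda(A)-A^2/2\ge A^2/2-2A>A$. Since $F$ is coercive, its minimizer is such a point. This proves item 1. It also shows that $F-F^*=\frac12\|\nabla F\|^2$ wherever $\|\nabla F\|\le0.1$.

At every point, the gradient formulas give $\|\nabla F(x)-x\|\le C\sqrt N$. Hence

$$F(x)-F^*\le\|x\|^2+CN\le2\|\nabla F(x)\|^2+CN.$$

This is at most $CN\|\nabla F(x)\|^2$ when $\|\nabla F(x)\|>0.1$, which proves item 2.

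Finally, $\Lambda(t)-t^2/2$ is at most $A$ on $[0,2]$ and has maximum $E_0$ on $[2,\infty)$. Since $a_j\le\|y_j\|$, each term $\frac12\|y_j\|^2-\Lambda(a_j)$ is at least $-E_0$. It is nonnegative if $a_j\le1$. The remaining terms of $F$ sum to at least $-C$, which proves item 3. □

### A.3 What a bounded memory can extract

We consider a single lock and drop the index $j$. An *observation* of a pair $(z,w)$ is

$$O=(z+\Theta w,\ \langle e,w\rangle),$$

where $e$ is a vector and $\Theta$ is a matrix with $\|\Theta\|\le C$.

**Lemma 4.** *Suppose the law $Q$ of $(z,w)$ has relative entropy $K$ with respect to the law of $(z_i,w_i)$. For any fixed observation $O$,*

$$\mathbb E_Q\big\|\mathbb E_Q[w\mid O]\big\|^2\le C\,\frac qD\Big(K+1+\frac{qD}\beta\Big).$$

*Proof.* Rescale $(z,w)$ to a vector $\xi$ whose reference law is standard Gaussian. Then $w=\sqrt{q/D}\,\Pi\xi$ for a coordinate projection $\Pi$. Observing $O$ is equivalent to observing $P\xi$ for an orthogonal projection $P$. Thus

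$$\mathbb E_Q[\Pi\xi\mid O]=\Pi P\xi+\Pi\,\mathbb E_Q[(I-P)\xi\mid P\xi].$$

We use the entropy inequality $\mathbb E_Qg\le K+\log\mathbb E_{\rm ref}e^g$. For linear $g$, it shows that the squared norm of a mean is at most twice the relative entropy to the standard Gaussian. Apply this given $P\xi$ and use the chain rule. The second term above then has second moment at most $2K$.

Taking $g=\|\Pi P\xi\|^2/4$ gives $\mathbb E_Q\|\Pi P\xi\|^2\le4K+2\|\Pi P\|_F^2$. For the observation $z+\Theta w$ alone,

$$\|\Pi P\|_F^2=q\operatorname{tr}\big(\Theta^\top(\beta I+q\Theta\Theta^\top)^{-1}\Theta\big)\le CqD/\beta.$$

The additional scalar adds a projection of rank at most one to $P$, and so adds at most $1$. □

**Lemma 5.** *Let $\tau\le n/4$, and let each of the states $S_0,\dots,S_\tau$ take at most $\exp(H)$ values. Suppose $S_0$ is a function of $z_1,\dots,z_n$. At step $t$, a fresh uniform index $i_t$ is drawn and $(z_{i_t},w_{i_t})$ is observed, with $(\Theta,e)$ a function of $(t,S_{t-1},i_t)$. Let $S_t$ be a function of $(t,S_{t-1},i_t)$ and this observation. If $\psi$ is a function of $S_\tau$ with $\|\psi\|\le2R$, then*

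$$\mathbb E\Big\langle\psi,\sum_{i=1}^nw_i\Big\rangle\le C\sqrt{\frac{\tau q}D\Big(\frac Hn+1+\frac{qD}\beta\Big)}.$$

*Proof.* Write $\xi_a=(z_a,w_a)$. Let $O_t(a)$ be the observation that step $t$ would make if its index were $a$.

*Step 1: ghost indices.* Draw independent uniform indices $j_1,\dots,j_\tau$. With $\varrho=1-1/n$, define

$$U_t=\{i_k,j_k:k>t\},\qquad Y_t=\mathbf 1_{i_t\notin U_t}w_{i_t}-\mathbf 1_{j_t\notin U_t}w_{j_t},\qquad\nu_t=\varrho^{-2(\tau-t)-1}\le2.$$

Fix the real indices and average $\sum_t\nu_tY_t$ over the ghosts. If the last real occurrence of $a$ is at step $t$, the coefficient of $w_a$ is

$$\nu_t\varrho^{\tau-t}-\frac1n\sum_{k=t}^\tau\nu_k\varrho^{\tau-k}=\varrho^{-(\tau-t+1)}-(1-\varrho)\sum_{l=1}^{\tau-t+1}\varrho^{-l}=1.$$

If $a$ has no real occurrence, then $w_a$ is centered and independent of $\psi$. Consequently,

$$\mathbb E\Big\langle\psi,\sum_iw_i\Big\rangle=\mathbb E\Big\langle\psi,\sum_t\nu_tY_t\Big\rangle. \tag{12}$$

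*Step 2: orthogonality.* With all indices held fixed, put

$$X_t=\mathbb E\big[Y_t\mid S_{t-1},\,O_t(i_t),\,O_t(j_t),\,\xi_{U_t}\big].$$

The conditioning variables determine $S_\tau$, so $Y_t$ may be replaced by $X_t$ in (12).

As a function of $\xi$, the vector $X_t$ is determined by $i_1,\dots,i_t$, $j_t$ and the set $U_t$. Exchanging $i_t$ and $j_t$ preserves the law of the indices and changes the sign of $X_t$. It leaves every $X_k$ with $k<t$ unchanged. Hence $\mathbb E\langle X_k,X_t\rangle=0$ for $k<t$. By Cauchy–Schwarz, (12) is at most $4R\,(\sum_t\mathbb E\|X_t\|^2)^{1/2}$.

*Step 3: one term.* Put $U=U_t\cup\{j_t\}$, so that $|U|\le n/2$. We have $X_t=0$ when $i_t=j_t$. Symmetry and conditional Jensen therefore give

$$\mathbb E\|X_t\|^2\le4\,\mathbb E\Big[\mathbf 1_{i_t\notin U}\big\|\mathbb E[w_{i_t}\mid S_{t-1},\xi_U,O_t(i_t)]\big\|^2\Big].$$

For fixed indices, apply Lemma 4 given $(S_{t-1},\xi_U)$. The mean of the relative entropy $K$ is the mutual information $I(\xi_{i_t};S_{t-1},\xi_U)$.

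To average this quantity, fix $i_1,\dots,i_{t-1}$. For a uniform permutation $\pi$, let

$$I_l=\mathbb E_\pi\,I\big(\xi_{\pi(l+1)};\,S_{t-1},\xi_{\pi(1)},\dots,\xi_{\pi(l)}\big).$$

This sequence is nondecreasing in $l$. Independence of the $\xi_a$ and the chain rule give $\sum_{l<n}I_l=I(\xi;S_{t-1})\le H$. Hence $I_l\le2H/n$ for $l\le n/2$.

Given $|U|=l$ and $i_t\notin U$, the pair $(U,i_t)$ has the law of $(\{\pi(1),\dots,\pi(l)\},\pi(l+1))$. Thus

$$\mathbb E\|X_t\|^2\le C\frac qD\Big(\frac Hn+1+\frac{qD}\beta\Big),$$

and summing over $t$ finishes the proof. □

### A.4 The lower bound

Let $N\le\kappa$, and consider a method with budget $T\le nN$. Take $d_0=\lceil C\log(n\kappa)\rceil$ and $D=d-Nd_0$. The condition on $d$ ensures $D\ge d/2$.

We define an *ideal run* that proceeds in stages. During stage $j\le N$, the oracle replaces $f_i$ by

$$f_i^{(j)}(x)=\tfrac12\|x\|^2-\langle z_i,y_0\rangle-\sum_{l<j}\big(\Lambda(a_l)+\theta_lB_{i,l}\big)-P_jB_{i,j}.$$

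The stage ends after the first query with $b_j\ge1/4$ has been answered. After stage $N$, the true functions are used.

In the ideal run, no answer involves $k_l$ before the last answer of stage $l$. Every query or output made in a stage $j\le l$ is therefore chosen independently of $k_l$. By Hoeffding's inequality, it has $a_l\ge1$ with probability at most $\exp(-d_0/(8R^2))$. A union bound shows that with probability at least $0.99$,

$$\text{every query or output made in stage }j\text{ has }a_l<1\text{ for all }l\ge j. \tag{13}$$

Near such a point, $f_i=f_i^{(j)}$. On the event (13), the real run with the same seed and indices thus coincides with the ideal run.

**Lemma 6.** *There is an absolute constant $c_0\in(0,1/4]$ such that, with $\tau=\lfloor c_0n\rfloor$, each stage of the ideal run is completed at cost at most $\tau$ with probability at most $1/20$.*

*Proof.* We may assume $\tau\ge1$. Let $\mathcal S$ be the event in question for stage $j$. On $\mathcal S$, the stage contains no sweep.

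Give each stage its own independent sequence of indices. Condition on everything except $z_1,\dots,z_n$, $u:=u_j$, $w_i:=w_{i,j}$ and the indices of stage $j$. Write $v_i=u+w_i$. The round number and memory at the start of the stage are then functions of the $z_i$, as is the event that the stage starts.

While $b_j<1/4$, an answer is determined by the query, the index $i$, and

$$\big(z_i+\Theta v_i,\ \langle e,v_i\rangle\big),\qquad\Theta=P_jJ_\rho(y_0)^\top,\quad e=\rho(y_0).$$

Run the method for $\tau$ steps with these answers, omitting the term $\Gamma(b_j)h(a_j)$ and ignoring the end of the stage. Call the resulting vectors $e_1,\dots,e_\tau$. Set them to zero from the first sweep or termination onward, and throughout if the stage never starts. They depend on $u$ and the $w_i$ only through the $v_i$.

Let $\psi$ be the first $e_t$ with $\langle e_t,u\rangle\ge1/4$, or zero if there is none. With $\zeta:=u-q^{-1}\sum_iw_i$,

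$$\tfrac14\mathbb P(\mathcal S)\le\mathbb E\langle\psi,u\rangle=\mathbb E\langle\psi,\zeta\rangle+\frac1q\,\mathbb E\Big\langle\psi,\sum_iw_i\Big\rangle. \tag{14}$$

The Gaussian vector $\zeta$ is uncorrelated with every $v_i$, so it is independent of $e_1,\dots,e_\tau$. Its covariance is $(1+n/q)I/D$. The Gaussian maximal inequality bounds the first term on the right of (14) by $C\sqrt{n\log n/D}$.

For the second term, condition on $u$. The observations then have the form used in Lemma 5. Let the state consist of the round number and the memory, with one additional idle state. When $\langle e_t,u\rangle\ge1/4$ first occurs, freeze the state and record $i_t$. Then $\psi$ is a function of the final state, and

$$H\le sd+C\log(n\kappa)\le CsD.$$

Since $q=s/1000$, $\beta=n/1000$ and $D\ge n$, Lemma 5 bounds the second term by

$$C\sqrt{\tau\Big(\frac H{nqD}+\frac1{qD}+\frac1\beta\Big)}\le C\sqrt{\tau/n}.$$

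For small $c_0$ and a large constant in the condition on $d$, the two terms sum to at most $1/80$.

Now let the method be unrestricted and $s=n$. Reveal all the $z_i$, and reveal $v_i$ when $i$ is first queried in the stage. Pad the list to $\tau$ revealed vectors $\tilde v_1,\dots,\tilde v_\tau$. Given $u$, they are independent with law $\mathcal N(u,qI/D)$. Together with the $z_i$, they determine $e_1,\dots,e_\tau$.

The posterior mean $\hat u=\sum_k\tilde v_k/(\tau+q)$ satisfies $\mathbb E\|\hat u\|^2\le\tau/q$. The residual $u-\hat u$ is Gaussian, independent of the revealed data, and has covariance at most $I/D$. Hence

$$\mathbb E\langle\psi,u\rangle\le C\sqrt{\tau/n}+C\sqrt{\log n/D},$$

and the same conclusion follows. □

*Proof of Theorem 2.* Call a stage *short* if it is completed at cost at most $\tau$. Let $N_1=\lceil N/10\rceil$ and $T\le c_0nN/20$, so that $T\le N_1(\tau+1)/2$. If the first $N_1$ stages are all completed, at least half of them are short. By Lemma 6 and Markov's inequality, this has probability at most $1/10$.

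With probability at least $0.88$, the instance is therefore good, (13) holds, and fewer than $N/10$ stages are completed. On this event, Lemma 3 gives

$$F(\hat x)-F^*\ge0.9NE_0-C\ge0.8\,(NE_0+1),$$

provided $N$ is at least an absolute constant $N_0$. Some fixed good instance thus has initial gap at most $NE_0+1$ and expected final gap greater than half of that value.

It remains to rescale. Replace $f_i(x)$ by $(g^2/\bar\lambda)f_i(\bar\lambda x/g)$, where

$$g=\frac{c\,\sigma}{\sqrt n},\qquad\bar\lambda=c_p'\min\Big\{\lambda_p,\frac L{\sqrt s}\Big\},\qquad N=\Big\lfloor\frac{\bar\lambda}{C\mu}\Big\rfloor.$$

For small $c$ and $c_p'$, Lemmas 2 and 3 give the following.

- The variance is at most $Cng^2\le\sigma^2$.
- The component gradients have Lipschitz constant at most $C\sqrt s\,\bar\lambda\le L$.
- The derivative of order $p+1$ satisfies $\|\nabla^{p+1}F\|\le C_p\bar\lambda^pg^{1-p}\le M$.
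- The PL constant is at least $\bar\lambda/(CN)\ge\mu$.

If $N\ge N_0$, the budget in the theorem is at most $c_0nN/20$ for small $c_p$. The result follows with $\Delta=(g^2/\bar\lambda)(NE_0+1)$.

If $N<N_0$, the budget is less than $n/2$ for small $c_p$. In this case take

$$f_i(x)=\tfrac\mu2\|x\|^2-\sigma\varepsilon_ix_i,$$

where $x_i$ is the $i$th coordinate and the $\varepsilon_i$ are independent uniform signs. All assumptions hold, and the initial gap is $\Delta=\sigma^2/(2n\mu)$. More than $n/2$ signs remain unseen. Each contributes at least $\sigma^2/(2n^2\mu)$ to the expected final gap, which therefore exceeds $\Delta/2$ for some choice of signs. □

*Proof of Corollary 2.* The lower bounds follow from Theorem 2. Since $\kappa\le n\lambda_p/\mu$, (8) gives the upper bound in exact arithmetic. It remains to bound the number of bits.

Start at $x^0=0$ and run $t_0=\lceil2/\gamma\rceil$ iterations. Keep the momentum and its partial sums on a grid of mesh $\iota$, using unbiased random rounding. The iterates then lie on a grid of mesh $\eta\iota$. Rounding adds at most $55\eta n(p+1)d\iota^2$ to $\mathbb EV_0$ and to the right side of (10). Choose $\iota$ so that these terms total $\Delta/100$.

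By the maximal inequality for nonnegative supermartingales, $\max_{t\le t_0}V_t\le100\Delta$ with probability at least $0.98$. We also have

$$\|\nabla F(x^t)\|^2\le2LV_t,\qquad\|e^t\|^2\le\frac{V_t}{\eta n},\qquad\|\nabla f_i-\nabla F\|\le\sigma\sqrt n,\qquad Lr\le\sigma\sqrt n,$$

where the last inequality uses $L\le n\lambda_p$. Recall that $\Delta$ is of order $\sigma^2/(n\mu)$ and that $\lambda_p\le L$. On the event above, every stored coordinate is therefore an integer multiple of its mesh, with the integer polynomially bounded in $n,d,\kappa$. So $C_pd\log(nd\kappa)$ bits suffice.

If this range is exceeded, output $x^0$. The expected final gap is at most $(\exp(-2)+0.01+0.02)\Delta<\Delta/2$. □
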